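# Approximation Thresholds for Edge-Induced Vertex-Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samer and Szeider showed that it is NP-hard to find the fewest edges whose vertices separate two terminals $s$ and $t$. We strengthen their theorem to tight and nearly tight inapproximability results. In hypergraphs of any fixed rank $r\ge2$, the trivial ratio $r$ is optimal unless P = NP. For unbounded rank, we exclude the ratio $\log^{2-\varepsilon}n$ unless NP has quasi-polynomial algorithms, which almost matches the known $O(\log^2n)$ upper bound. In contrast, when no terminals are prescribed, the ratio $4(1+\ln r)$ is achievable in randomized polynomial time for every fixed rank $r$.

## 1 Introduction

In some networks, a fault on one line also disables the stations attached to it. The robustness of such a network is measured by the least number of edges whose vertices contain a separator. Samer and Szeider [16] named these sets of edges *edge-induced vertex-cuts* and showed that they arise in hypertree decompositions. They proved that minimizing their size is NP-hard in graphs and W[2]-hard in hypergraphs, both for prescribed terminals $s,t$ and in the unrestricted variant, where any two vertices may be separated. They also asked for approximation algorithms.

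The parameterized question was taken up by Marx, O'Sullivan, and Razgon [14], who proved fixed-parameter tractability in graphs. Kenig [9] recently gave a parameterized algorithm for the version in which the separator is covered fractionally, and showed that this version is NP-hard too.

For approximation, a minimum vertex-cut gives the ratio $r$ if all edges have at most $r$ vertices. Li et al. [11] obtain the ratio 2 in graphs even when the edges must form a matching. For arbitrary hypergraphs with $n$ vertices, the rounding theorem of Korchemna et al. [10] gives the ratio $O(\log^2 n)$, and $O(\log n)$ for the fractional version.

The earlier lower bounds known to us come from two special cases. The reduction from Set Cover in [16] yields NP-hardness for the ratios $(1-\varepsilon)\ln n$ [1] and, in rank $r$, $\ln r-O(\ln\ln r)$ [17]. Edge domination in bipartite graphs is the case where $s$ is joined to one side and $t$ to the other (compare [11]). It is hard to approximate within $2-\varepsilon$ under strengthened forms of the Unique Games Conjecture [2].

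We show that the $s$-$t$ problem is much harder than Set Cover and that the known algorithms for it are essentially optimal. We also show that, in fixed rank, the unrestricted problem can be approximated as well as Set Cover, up to a constant factor. Table 1 lists the bounds.

| Variant | Ratio excluded | Ratio achieved |
|---|---|---|
| $s$-$t$, fixed rank $r\ge2$ | $r-\varepsilon$ (P) and $r-1/\log^{1-\varepsilon}n$ (Q), Theorem 2 | $r$ |
| $s$-$t$, any rank | $c\log n$ for every constant $c$ (P) and $\log^{2-\varepsilon}n$ (Q), Theorem 3 | $O(\log^2n)$ [10] |
| Fractional $s$-$t$, any rank | $\log^{1-\varepsilon}n$ (Q), Theorem 4 | $O(\log n)$ [10] |
| Unrestricted, fixed rank $r$ | $\ln r-O(\ln\ln r)$ (P) [16, 17] | $4(1+\ln r)$, randomized, Theorem 5 |

**Table 1.** Approximability in polynomial time. (P) assumes P ≠ NP, and (Q) assumes that NP is not contained in quasi-polynomial time.

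Our reductions use several earlier ideas. The recursive composition, and the choice of parameters that produces a squared logarithm, follow the work of Halperin and Krauthgamer [5] on Group Steiner Tree. Lemma 2 is inspired by the branching-process analysis in [4]. The covering gadgets go back to Lund and Yannakakis [13] and Feige [3], and assignments have been encoded as cuts of series-parallel graphs in [8, 18]. The difficulty specific to our problem is that an edge which can cover several vertices also connects them, and so may create new $s$-$t$ paths. We avoid such paths by placing every edge along a single branch of the recursion.

Section 2 fixes notation and states the external results we use. Section 3 introduces colored networks, and Section 4 turns them into hypergraphs. The lower bounds are proved in Section 5, and the algorithm for unrestricted cuts is given in Section 6. Section 7 lists open questions.

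## 2 Preliminaries

Let $H=(V,E)$ be a hypergraph with $n$ vertices. Its *rank* is the largest size of an edge. Two vertices are *adjacent* if some edge contains both, and paths refer to this adjacency. For distinct non-adjacent $s,t$, an *$s$-$t$-vertex-cut* is a subset of $V\setminus\{s,t\}$ that meets every path from $s$ to $t$.

A set $C\subseteq E$ is an *$s$-$t$-edge-induced vertex-cut* if $\bigcup C$ contains an $s$-$t$-vertex-cut. As in [16], $\theta_H(s,t)$ is the least size of such a set, and $\theta(H)$ is the minimum of $\theta_H(s,t)$ over all non-adjacent pairs.

A nonnegative weighting of the edges *covers* a vertex if the edges containing it have total weight at least 1. Let $\theta^*_H(s,t)$ be the least total weight needed to cover some $s$-$t$-vertex-cut. Restricting to integer weights gives $\theta_H(s,t)$. If $\kappa$ is the size of a minimum $s$-$t$-vertex-cut and the rank is at most $r$, then
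$$\kappa/r\le\theta^*_H(s,t)\le\theta_H(s,t)\le\kappa .$$
Hence choosing one edge for each vertex of a minimum vertex-cut is an $r$-approximation.

Our lower bounds hold even for algorithms that only estimate the optimum. We write $\log=\log_2$, $[k]=\{1,\dots,k\}$, and $\mathrm{QP}=\mathrm{DTIME}(2^{\operatorname{polylog}n})$. Throughout, $0<\varepsilon<1$ is a constant. We reduce from the following problem.

**LABEL COVER**
*Instance:* A bipartite multigraph $(V_1,V_2,F)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_f:\Sigma\to\Sigma$ for each $f\in F$.
*Value:* The largest fraction of edges satisfied by an assignment $\alpha:V_1\cup V_2\to\Sigma$, where $f=uv$ is satisfied if $\pi_f(\alpha(u))=\alpha(v)$.

When we write $f=uv$, we always mean $u\in V_1$ and $v\in V_2$. The size $M$ of an instance bounds both $|F|$ and $|\Sigma|$.

**Fact 1 (Dinur and Steurer [1, Corollary 1.4]).** *For every constant $c>0$, it is NP-hard to distinguish LABEL COVER instances of value 1 from those of value at most $(\log M)^{-c}$.*

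*Remark 1.* The definitions in [1] allow weights and partial maps. Both are easily removed. If $m$ edges have weights $w_f$ summing to 1, take $\lfloor2mw_f\rfloor$ copies of $f$; this at most doubles the value. Then replace each edge by $M$ copies, the $i$-th of which sends every label without an image to a new label $\bot_i$; this adds at most $1/M$. Value 1 is preserved, and the losses are absorbed by starting from a larger $c$. We may assume that $M$ is sufficiently large.

**Fact 2 (Naor, Schulman, and Srinivasan [15]).** *Given $\Sigma$ and $g$, one can deterministically construct, in time $2^{O(g)}|\Sigma|^{O(1)}$, a family of functions $\Sigma\to\{0,1\}$ such that every 0/1 assignment to at most $g$ labels extends to a member of the family.*

**Fact 3 (Lovász [12]).** *If a set of vertices in a hypergraph of rank at most $r$ is covered by a weighting of total weight $w$, then the greedy algorithm covers it with at most $(1+\ln r)w$ edges.*

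## 3 Colored Networks

This section describes the intermediate objects of our reductions. They are multigraphs with two *poles*. To distinguish them from hypergraphs, we speak of their *nodes* and *links*.

**Definition 1 (Network).** *Networks, their widths, and their selections are defined recursively.*

- *A single link between the poles is a network of width 1. Its only selection consists of that link.*
- *A parallel composition of networks is a network whose width is the sum of their widths. A selection is a union of one selection from each part.*
- *A series composition of networks of equal width is a network of that width. A selection is a selection of one of the parts.*

Given a map from the nodes to the *sides* $0$ and $1$, a link is *split* if its ends lie on different sides.

**Lemma 1.** *Let $D$ be a network of width $k$.*

1. *Each link can be given a slot in $[k]$ so that every selection has exactly one link in each slot.*
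2. *For every selection $X$, any placement of the poles on different sides extends to a map whose split links are exactly those of $X$.*
3. *If a map puts the poles on different sides, its split links contain a selection.*

*Proof.* We use induction, the case of a single link being clear. In a parallel composition, give the parts disjoint sets of slots and apply statements 2 and 3 to every part. In a series composition, give all parts the same set of slots. For statement 2, apply induction to the part containing $X$, and put the parts before and after it entirely on the side of the respective pole. For statement 3, some part has its poles on different sides. □

Let $L$ be the set of links of $D$. The *power* $D^0$ is a single link, named by the empty word. We obtain $D^{i+1}$ from $D^i$ by replacing each link $p\in L^i$ with a copy of $D$ whose poles are the ends of $p$. The links of this copy are named $p\ell$, for $\ell\in L$. Thus every word of length at most $h$ has two *ends* among the nodes of $D^h$.

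Equivalently, $D^{i+1}$ arises by replacing each link of $D$ with a copy of $D^i$. It is therefore a network of width $k^{i+1}$. A selection of it is given by a selection $X$ of $D$ together with a selection of $D^i$ for each link of $X$.

**Definition 2 (Colored Network).** *A colored network is a network, of width $k$ say, in which each link $\ell$ carries a subset $\operatorname{col}(\ell)$ of a set $U$ of colors. Every color must occur on some link. The colored network is*

- complete *if some selection carries all colors;*
- $\gamma$-deficient *if, for every selection $X$, every nonnegative integer weighting of the links that covers the colors missed by $X$ has total weight at least $\gamma k$;*
- fractionally $\gamma$-deficient *if the same holds for nonnegative real weightings.*

*Here a color is covered if the links carrying it have total weight at least 1.*

## 4 From Colored Networks to Hypergraphs

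We now build a hypergraph in which the deficiency of a network must be paid once on each of $h$ levels. Let $D$ be a colored network of width $k$ with $|L|\ge2$, and fix slots as in Lemma 1. For a word $p$ over $L$, let $\operatorname{sl}(p)$ be its sequence of slots.

**Definition 3 (The Hypergraph $H(D,h)$).** *Let $h\ge1$ and $W=|L|^h+1$. The vertices are as follows.*

- *The poles of $D^h$ are represented by $s$ and $t$. Every other node of $D^h$ has $W$ representatives.*
- *Each word $p\in L^h$ owns one vertex $b_p$.*
- *Each word $p\in L^i$ with $0\le i<h$ owns the vertices $(p,z,\sigma)$, for $z\in U$ and $\sigma\in[k]^{h-i-1}$.*

*Every vertex owned by $p$ is joined, by edges of size two, to all representatives of both ends of $p$. In addition, each $\omega\in L^h$ has the main edge*
$$e_\omega=\{b_\omega\}\cup\{(p,z,\operatorname{sl}(q)) : \omega=p\,\ell\,q,\ \ell\in L,\ z\in\operatorname{col}(\ell)\},$$
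*where the words $p$ and $q$ may be empty.*

Every owned vertex lies in a main edge, since all colors and all slots occur. If each link carries one color, the rank is $h+1$. The size of the hypergraph and the time needed to construct it are
$$2^{O(h\log|L|+\log|U|)}.\tag{1}$$

*Example 1.* Let $h=1$, with one color per link. Then $H(D,1)$ is a graph. The colors are common neighbors of $s$ and $t$, and the vertex $b_\ell$ is adjacent to the color of $\ell$. A small cut must delete all colors and the vertices of a selection. It saves one edge for each distinct color on that selection.

**Theorem 1.** *Let $H=H(D,h)$.*

1. *If $D$ is complete, then $\theta_H(s,t)\le k^h$.*
2. *If $D$ is $\gamma$-deficient, then $\theta_H(s,t)\ge(1+h\gamma)k^h$.*
3. *If $D$ is fractionally $\gamma$-deficient, then $\theta^*_H(s,t)\ge(1+h\gamma)k^h$.*

*Proof.* For statement 1, let $X$ be a selection carrying all colors. Call a word *live* if all its letters are in $X$, and let $T$ be the set of vertices owned by live words.

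The $k^h$ edges $e_\omega$ with $\omega\in X^h$ cover $T$. This is clear for the vertices $b_\omega$. For $(p,z,\sigma)\in T$, choose $\ell\in X$ carrying $z$ and the word $q$ over $X$ with $\operatorname{sl}(q)=\sigma$. The vertex then lies in $e_{p\ell q}$.

To see that $T$ separates $s$ from $t$, put the two poles on different sides and process the words of length less than $h$ by increasing length. If $p$ is live, use Lemma 1 to split exactly the links $p\ell$ with $\ell\in X$ in its copy of $D$. Otherwise, put the whole copy on the common side of the ends of $p$. Inductively, a word is split exactly if it is live. Moreover, all extensions of a non-live word $p$ have their ends on the same side as those of $p$.

Give each representative the side of its node. Give each owned vertex outside $T$ the side of the ends of its owner. Then no joining edge has surviving vertices on both sides. The surviving vertices of a main edge $e_\omega$ are owned by non-live prefixes of $\omega$. All of these extend the shortest non-live prefix, so these vertices also lie on one side. Hence $T$ is an $s$-$t$-vertex-cut.

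We prove statements 2 and 3 together. Let $x$ be an optimal integer or real weighting, respectively, covering an $s$-$t$-vertex-cut $T$. The main edges cover all neighbors of $s$, so $x$ has total weight at most $|L|^h<W$. No edge contains two representatives. Hence every node has a representative outside $T$, and we fix one.

Put a node on side 0 if its fixed representative is reachable from $s$ after deleting $T$, and on side 1 otherwise. The empty word is split. If $p$ is split, then every vertex owned by $p$ lies in $T$, since it is adjacent to the fixed representatives of both ends.

Move the weight of each joining edge to a main edge containing its owned vertex. This preserves the total weight, integrality, and the covering of all owned vertices in $T$. Let $x(p)$ be the total weight of the edges $e_\omega$ for which $p$ is a prefix of $\omega$. We claim that every split word $p$ of length $h-j$ satisfies
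$$x(p)\ge(1+j\gamma)k^j.\tag{2}$$
For $j=0$, this holds because $b_p\in T$ lies in no main edge other than $e_p$.

Let $j\ge1$. By Lemma 1, there is a selection $X$ such that $p\ell$ is split for all $\ell\in X$. For each $\sigma\in[k]^{j-1}$, define a weighting of the links by $y_\sigma(\ell)=0$ for $\ell\in X$ and
$$y_\sigma(\ell)=\sum_{q:\ \operatorname{sl}(q)=\sigma}x(e_{p\ell q})\qquad\text{for }\ell\notin X.$$
Let $z$ be a color missed by $X$. The vertex $(p,z,\sigma)$ is in $T$. The main edges containing it are the $e_{p\ell q}$ with $z\in\operatorname{col}(\ell)$ and $\operatorname{sl}(q)=\sigma$, and all of them have $\ell\notin X$. Thus $y_\sigma$ covers $z$.

By deficiency, each $y_\sigma$ has total weight at least $\gamma k$. Together with the induction hypothesis, this gives
$$x(p)=\sum_{\ell\in X}x(p\ell)+\sum_\sigma\sum_{\ell\notin X}y_\sigma(\ell)\ge(1+(j-1)\gamma)k^j+\gamma k^j.$$
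This proves (2). Applying it to the empty word finishes the proof. □

## 5 The Complexity of Approximating Minimum Cuts

It remains to turn LABEL COVER instances into colored networks that are either complete or deficient. For bounded rank we need one color per link and deficiency close to 1. For unbounded rank, links may carry many colors, and the deficiency can be large.

### 5.1 Graphs and Hypergraphs of Bounded Rank

**Lemma 2.** *Given a LABEL COVER instance of size $M$ and an integer $d\ge18$, one can construct in time $M^{O(d)}$ a colored network with one color per link. It is complete if the instance has value 1, and fractionally $(1-17/d)$-deficient if the value is at most $d^{-4}$.*

*Proof.* Identify $\Sigma$ with a subset of $\mathbb F_2^{\lceil\log|\Sigma|\rceil}$. Let $Z$ be the set of affine functions from this space to $\mathbb F_2$, and read their values as the integers 0 and 1. Then $|Z|\le4|\Sigma|$, and $Z$ is closed under $y\mapsto1-y$. For uniformly random $y\in Z$, the values $y(b)$ are uniform and pairwise independent.

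Let $U_0=F\times Z$. For $u\in V_1$, $v\in V_2$, and $a\in\Sigma$, put
$$U(u,a)=\{(f,y):u\in f,\ y(\pi_f(a))=1\},\qquad U(v,a)=\{(f,y):v\in f,\ y(a)=0\}.$$
Build a network $B$ in three steps. For each vertex $w$ and label $a$, take parallel links, one of each color in $U(w,a)$. For fixed $w$, these bundles all have width $\deg(w)|Z|/2$; compose them in series. Finally, compose the resulting networks in parallel.

The width of $B$ is $|U_0|$. Its selections correspond to assignments $\alpha$: for each $w$, one takes the bundle of $(w,\alpha(w))$.

The output is $B^d$, where a word is colored by the sequence of colors of its letters. Both the width and the number of colors equal $|U_0|^d$. Every color occurs. Indeed, for $f=uv$ and any label $a$, the color $(f,y)$ lies in $U(u,a)$ or in $U(v,\pi_f(a))$. For the same reason, a satisfying assignment gives a selection $X$ of $B$ that carries all of $U_0$, and then $X^d$ shows that $B^d$ is complete.

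Now let the value of the instance be $\delta$. Put $\tau_i=1+i/8$ and $\psi_i(j)=\max(0,1-j/\tau_i)^2$.

*Claim.* Any $j\ge0$ selections of $B^i$, not necessarily distinct, jointly miss at least a fraction $\psi_i(j)-i\tau_i^2\delta$ of the colors in $U_0^i$.

For $i=0$ there is just one color, and the claim is clear. Assume it for $i$, and consider $j$ selections of $B^{i+1}$. Write $\tau=\tau_i$ and $\tau'=\tau_{i+1}$. If $j\ge\tau'$, there is nothing to prove. Otherwise $j\le\tau$, because no integer lies strictly between consecutive multiples of $1/8$.

Let $\alpha_1,\dots,\alpha_j$ be the assignments that the selections use in the outermost copy of $B$. For $z\in U_0$, let $m(z)$ be the number of pairs $(l,w)$ with $z\in U(w,\alpha_l(w))$. The carried colors that begin with $z$ are described by $m(z)$ selections of $B^i$. By induction, the fraction of missed colors is at least
$$\mathbb E_z\,\psi_i(m(z))-i\tau^2\delta.\tag{3}$$

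Call $f=uv$ *good* if $\pi_f(\alpha_l(u))\ne\alpha_{l'}(v)$ for all $l,l'\in[j]$. Using $\alpha_l$ on $V_1$ and $\alpha_{l'}$ on $V_2$ satisfies at most a fraction $\delta$ of $F$. So at most a fraction $j^2\delta$ of the edges are not good.

Fix a good edge $f=uv$, and for $b\in\Sigma$ let
$$n_b=|\{l:\pi_f(\alpha_l(u))=b\}|-|\{l:\alpha_l(v)=b\}|.$$
Then $\sum_b n_b=0$ and $\sum_b|n_b|=2j$. Moreover,
$$m(f,y)=j+\xi,\qquad\text{where }\xi=\sum_b n_b\bigl(y(b)-\tfrac12\bigr).$$
For random $y$, the variable $\xi$ is symmetric about zero. Pairwise independence gives $\mathbb E\,\xi^2=\frac14\sum_bn_b^2\ge j/2$.

For all real $a,x\ge0$, we have
$$\tfrac12\bigl((a+x)^2+\max(0,a-x)^2\bigr)\ge a^2+\tfrac12x^2 .$$
Indeed, the left side equals $a^2+x^2$ if $x\le a$, and $a^2/2+ax+x^2/2$ otherwise. Taking $a=\tau-j$ and $x=|\xi|$, and using symmetry, we obtain
$$\mathbb E_y\,\psi_i(j+\xi)\ge\Bigl(1-\frac j\tau\Bigr)^2+\frac j{4\tau^2}\ge\Bigl(1-\frac j{\tau'}\Bigr)^2=\psi_{i+1}(j).$$
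The second inequality holds because the two squares differ by at most $2(j/\tau-j/\tau')\le j/(4\tau^2)$.

Hence (3) is at least $\psi_{i+1}(j)-j^2\delta-i\tau^2\delta$. Since $j\le\tau<\tau'$, the claim follows.

Finally, take $i=d$ and $j=1$, and let $\delta\le d^{-4}$. As $d/8\le\tau_d\le d$, every selection misses at least a fraction $1-16/d-d^3\delta\ge1-17/d$ of the colors. Each link carries only one color, so each missed color needs its own unit of weight. □

**Theorem 2.** *Fix $r\ge2$ and $\varepsilon$. In hypergraphs of rank at most $r$, the following hold for both $\theta_H(s,t)$ and $\theta_H^*(s,t)$.*

1. *Approximation within $r-\varepsilon$ is NP-hard.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial-time algorithm achieves the ratio $r-1/\log^{1-\varepsilon}n$.*

*For $r=2$, both statements hold in ordinary graphs.*

*Proof.* Let $D$ be the network of Lemma 2, and let $H=H(D,r-1)$. This hypergraph has rank $r$, and it is a graph if $r=2$. By Theorem 1, both optima are at most $k^{r-1}$ if the LABEL COVER instance has value 1. Both are at least
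$$\bigl(r-17(r-1)/d\bigr)k^{r-1}$$
if its value is at most $d^{-4}$. By (1), the reduction takes time $M^{O(d)}$.

For statement 1, take a sufficiently large constant $d$ and apply Fact 1.

For statement 2, choose a constant $\beta$ with $(\beta+1)(1-\varepsilon)<\beta$, and let $d=\lceil\log^\beta M\rceil$. Fact 1 applies with $c=4\beta+1$, and the reduction takes quasi-polynomial time. Since $\log n=O(\log^{\beta+1}M)$, we have $17(r-1)/d<1/\log^{1-\varepsilon}n$ for large $M$. □

### 5.2 Hypergraphs of Unbounded Rank

In (1), the number of links is raised to the power $h$, but the number of colors is not. We can therefore afford very many colors, provided that there are few links.

**Lemma 3.** *Given a LABEL COVER instance of size $M$ and an integer $g\ge8$, one can construct in time $2^{O(g)}M^{O(1)}$ a colored network with at most $2M^2$ links. It is complete if the instance has value 1, and $(g/8)$-deficient if the value is at most $g^{-2}$.*

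*Proof.* For each vertex $w$ and label $a$, take parallel links $(w,a,i)$ for $i\in[\deg w]$. Compose the bundles of each $w$ in series, and compose the results in parallel. The network has width $k=2|F|$ and has $2|F||\Sigma|$ links.

Let $Z$ be the family from Fact 2. The colors are the tuples $(f,i,i',y)$ with $f=uv\in F$, $i\in[\deg u]$, $i'\in[\deg v]$, and $y\in Z$. Such a color is carried by

- the links $(u,a,i)$ with $y(\pi_f(a))=1$, and
- the links $(v,b,i')$ with $y(b)=0$.

For any $a$, it is carried by $(u,a,i)$ or by $(v,\pi_f(a),i')$. So every color occurs, and the selection given by a satisfying assignment carries all colors.

Suppose that a set $Y$ of at most $gk/4$ links carries all colors. For each $w$, choose $i_w$ so that the list $\Lambda(w)=\{a:(w,a,i_w)\in Y\}$ is as short as possible. Then
$$\sum_{f=uv\in F}\bigl(|\Lambda(u)|+|\Lambda(v)|\bigr)=\sum_w\deg(w)|\Lambda(w)|\le|Y|\le g|F|/2 .$$
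Hence at least half of the edges $f=uv$ satisfy $|\Lambda(u)|+|\Lambda(v)|\le g$.

For each such edge, $\pi_f(\Lambda(u))$ meets $\Lambda(v)$. Otherwise some $y\in Z$ would be 0 on the first set and 1 on the second, and $Y$ would miss the color $(f,i_u,i_v,y)$. Choosing a random label from each nonempty list satisfies such an edge with probability at least $1/(|\Lambda(u)||\Lambda(v)|)\ge4/g^2$. The instance thus has value at least $2/g^2$.

Consequently, if the value is at most $g^{-2}$, more than $gk/4$ links are needed to carry all colors. A selection has $k$ links, so it needs at least $(g/4-1)k\ge gk/8$ further links. □

**Theorem 3.** *The following hold for hypergraphs of unbounded rank.*

1. *For every constant $c$, approximating $\theta_H(s,t)$ within $c\log n$ is NP-hard.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial-time algorithm approximates $\theta_H(s,t)$ within $\log^{2-\varepsilon}n$, for any fixed $\varepsilon$.*

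*Proof.* Given $h$, apply Lemma 3 with $g=h\lceil\log M\rceil$, and form $H(D,h)$. By (1), this takes time $M^{O(h)}$, and
$$\log n\le c_0h\log M$$
for an absolute constant $c_0$. By Theorem 1, the bounds on the optimum for value 1 and for value at most $g^{-2}$ differ by the factor
$$1+hg/8>\tfrac18h^2\log M.\tag{4}$$

For statement 1, take a constant $h\ge8cc_0$. The reduction is polynomial, and the factor in (4) exceeds $c\log n$. Fact 1 applies because $(\log M)^{-3}\le g^{-2}$ for large $M$.

For statement 2, take $h=\lceil\log^\beta M\rceil$, where $\beta$ is a constant with $1/(\beta+1)<\varepsilon$. The reduction is quasi-polynomial, and Fact 1 applies with exponent $2\beta+3$. The factor in (4) is $\Omega(\log^{2\beta+1}M)$, while $\log n=O(\log^{\beta+1}M)$. Since $(\beta+1)(2-\varepsilon)<2\beta+1$, the factor exceeds $\log^{2-\varepsilon}n$ for large $M$. □

The algorithm of [10] loses one logarithm in choosing the separator and another in covering it. The first loss is already nearly unavoidable on its own.

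**Theorem 4.** *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial-time algorithm approximates $\theta^*_H(s,t)$ within $\log^{1-\varepsilon}n$ in hypergraphs of unbounded rank, for any fixed $\varepsilon$.*

*Proof.* Use Lemma 2 with $d=34$, which gives fractional deficiency $1/2$. Let $h=\lceil\log^\beta M\rceil$, where $(\beta+1)(1-\varepsilon)<\beta$. The hypergraph $H(D,h)$ is built in quasi-polynomial time and satisfies $\log n=O(\log^{\beta+1}M)$. Theorem 1 gives the gap $1+h/2$, which exceeds $\log^{1-\varepsilon}n$ for large $M$. Now apply Fact 1. □

## 6 Approximating Unrestricted Cuts

Each hardness proof in [16] extends from prescribed terminals to the unrestricted variant. We now show that Theorem 2 has no such extension for large $r$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The algorithm adapts Karger's random contraction [6, 7], with contraction probabilities taken from a dual linear program.

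**Theorem 5.** *Fix $r\ge2$. There is a randomized algorithm that, given a hypergraph $H$ of rank at most $r$ for which $\theta(H)$ is defined, runs in expected time $n^{O(r^2)}$ and, with probability at least $1/2$, returns an edge-induced vertex-cut of size at most $4(1+\ln r)\,\theta(H)$.*

*Proof.* We may assume that $H$ is connected, since otherwise the empty set is optimal. Let $C$ be an optimal cut and let $k=|C|\le n$. Let $S\subseteq\bigcup C$ be a vertex-cut, so $|S|\le rk$. Partition $V\setminus S$ into nonempty sets $V_s$ and $V_t$ such that no edge meets both. By trying all possibilities, we may assume that the algorithm knows $k$ and two vertices $s\in V_s$, $t\in V_t$.

*The algorithm.* A run maintains a partition of $V$ into *cells*, each with a *center* $c_K\in K$. Initially all cells are singletons. The run is abandoned if $s$ and $t$ ever share a cell.

For a cell $K$, choose $z_K\in\{s,t\}\setminus K$ and put $P_K=\{c_K,z_K\}$. Let $\partial K$ be the set of adjacent pairs $(u,w)$ with $u\in K$ and $w\notin K$. Consider the linear program
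$$\min\sum_{e\in E}x_e\quad\text{subject to}\quad x\ge0,\qquad\sum_{v\in\{u,w\}\setminus P_K}\ \sum_{e\ni v}x_e\ge1\quad\text{for all }(u,w)\in\partial K.$$
Call $K$ *cheap* if there is a solution $x$ of value at most $2k$. In that case,
$$T=\Bigl\{v\notin P_K:\sum_{e\ni v}x_e\ge\tfrac12\Bigr\}$$
meets every pair in $\partial K$ and hence separates $c_K$ from $z_K$. Since $2x$ covers $T$, Fact 3 gives a cut of size at most $4(1+\ln r)k$. The run returns this cut and *succeeds*.

Suppose no cell is cheap. Then each dual program is unbounded or has value greater than $2k$. After scaling, we obtain for each $K$ a nonnegative weighting $\mu_K$ of $\partial K$, of total weight exactly $2k$, such that
$$\sum_{v\in e\setminus P_K}\mu_K(v)\le1\qquad\text{for all }e\in E.\tag{5}$$
Here $\mu_K(v)$ is the total weight of the pairs containing $v$. In particular, $\mu_K(v)\le1$ for $v\notin P_K$.

Put $q(s)=q(t)=2k$ and $q(w)=1$ for all other vertices. Let $Q=\sum_wq(w)\le5n$. Then $\mu_K(w)\le q(w)$ whenever $w\notin K$. A *trial* has three steps.

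1. Choose a *pivot* $w$ with probability $q(w)/Q$.
2. Independently, each cell $K$ not containing $w$ picks at most one pair. It picks $(u,w)\in\partial K$ with probability $\mu_K(u,w)/(4r\,q(w))$.
3. If some cells have picked a pair, merge them with the cell of $w$, and make $w$ the center. Otherwise the trial is *void*.

Trials are repeated until one is not void. The algorithm then tests again for a cheap cell.

A fixed cell picks a pair with probability $2k/(4rQ)\ge1/(10rn)$, and a run has fewer than $n$ non-void trials. So a run takes expected polynomial time, even if the guesses are wrong.

*Safe trials.* Call the partition *sound* if no cell meets both $V_s$ and $V_t$, and every cell with at least two vertices has its center outside $S$. The initial partition is sound. In a sound partition, $s$ and $t$ lie in different cells.

Call a pair $(u,w)\in\partial K$ *bad* if $u\in S\setminus\{c_K\}$. A trial is *safe* if its pivot is outside $S$ and no bad pair is picked.

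A safe trial preserves soundness. Assume by symmetry that the pivot $w$ is in $V_s$, so its cell avoids $V_t$. Suppose $K$ picks $(u,w)$. If $u\notin S$, then $u\in V_s$, and so $K$ avoids $V_t$. If $u\in S$, then $u=c_K$, and so $K=\{u\}$. Thus the merged cell avoids $V_t$, and its center is outside $S$.

*Analysis of one trial.* Fix a sound partition with $m$ cells, none of them cheap. Let $b(w)$ be the total weight, over all cells, of the bad pairs with second entry $w$. Each $u\in S$ is a first entry only for its own cell. Hence (5) gives
$$\sum_wb(w)\le|S|\le rk.$$
Given the pivot $w$, a bad pair is picked with probability at most $b(w)/(4r\,q(w))$. Therefore
$$\Pr[\text{unsafe}]\le\frac{rk}{Q}+\frac{k}{4Q}\le\frac{2rk}{Q}.\tag{6}$$

Call $w$ *risky* if $b(w)>2r\,q(w)$. There are at most $k/2$ risky vertices, and neither $s$ nor $t$ is risky. Call $(u,w)\in\partial K$ *useful* if it is not bad and $w$ is neither risky nor in $S$.

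Summing (5) over $e\in C$ shows that the pairs of $\partial K$ meeting $S\setminus P_K$ have weight at most $k$. These include all bad pairs and all pairs with $w\in S$. The pairs with a risky second entry have weight at most $k/2$. So the useful pairs of each cell have weight at least $k/2$.

Let $(u,w)\in\partial K$ be useful. Given the pivot $w$, the other cells pick no bad pair with probability at least $1/2$, independently of the choice of $K$. Thus the probability that $K$ picks $(u,w)$ in a safe trial is at least $\mu_K(u,w)/(8rQ)$.

Let $\Delta$ be the number of cells that pick a pair. This is also the decrease in the number of cells. Summing over all cells and useful pairs gives
$$\mathbb E[\Delta\,\mathbf 1_{\text{safe}}]\ge\frac{mk}{16rQ}.$$
With $a=32r^2$, this and (6) imply
$$\frac am\,\mathbb E[\Delta\,\mathbf 1_{\text{safe}}]\ge\Pr[\text{unsafe}].\tag{7}$$

*Success probability.* We show by induction on $m$ that a run starting from a sound partition with $m$ cells succeeds with probability at least $m^{-a}$. This is clear if some cell is cheap.

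Otherwise, let $p>0$ be the probability that a trial is not void, and let $G$ be the event that it is safe and not void. Then $\Pr[G]\ge p-\Pr[\text{unsafe}]$. By convexity, $(m-\Delta)^{-a}\ge m^{-a}(1+a\Delta/m)$. By induction and (7), the success probability is at least
$$\frac1p\,\mathbb E\bigl[(m-\Delta)^{-a}\mathbf 1_G\bigr]\ge\frac{m^{-a}}p\Bigl(\Pr[G]+\frac am\,\mathbb E[\Delta\,\mathbf 1_{\text{safe}}]\Bigr)\ge m^{-a}.$$

Perform $n^a$ independent runs for every guess of $k,s,t$, and return the smallest cut found, or $E$ if none is found. Every returned set is a valid cut, regardless of the guess. For a correct guess, some run succeeds with probability at least $1-1/e$. □

*Remark 2.* The ratio in Theorem 5 is less than $r$ for all $r\ge15$, and its order of growth is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, the reduction in [16, Theorem 6] turns a Set Cover instance with sets of size at most $r$ into a hypergraph of rank at most $r$ with the same optimum. Approximating such instances within $\ln r-O(\ln\ln r)$ is NP-hard [17].

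## 7 Conclusion

Assuming P ≠ NP, the approximation threshold for $s$-$t$-edge-induced vertex-cuts is exactly $r$ in every fixed rank $r\ge2$. Assuming $\mathrm{NP}\not\subseteq\mathrm{QP}$, the exponents in the ratios $O(\log^2n)$ and $O(\log n)$ for the integral and fractional problems cannot be lowered. For unrestricted cuts in fixed rank, a randomized algorithm achieves the ratio $O(\log r)$.

Two questions remain. We do not know whether the $s$-$t$ problem is NP-hard to approximate within $\Omega(\log^2n)$. Also, the running time in Theorem 5 is polynomial only for fixed rank, which leaves open whether unrestricted cuts admit an $O(\log n)$-approximation in all hypergraphs.
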